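\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hc}{\hat{c}}

\title{Limits of EFX and PO Allocations for Weighted Bivalued Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For chores of cost $1$ or $k$ and agents of equal weight, Lin, Wu and Zhou (2025) obtain $(2-1/k)$-EFX and Pareto optimal (PO) allocations, and exact EFX with PO when $k=2$. We study how far these results can be pushed when the agents have different weights. In this setting, weighted EFX (WEFX) is already known to fail on some bivalued instance.

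We show that $k=2$ is exactly the limit: WEFX and PO allocations exist for all weighted instances if and only if $k\le 2$. For $k\le2$ we compute one in polynomial time. For every $k>2$ we construct a three-agent instance that has none, and for every $k>3$ a three-agent instance that has no WEFX allocation at all.

We also show that the loss does not vanish as $k$ grows. For $k\ge4$, no approximation ratio below $(2k/(k+2))^{1/3}$, which tends to $2^{1/3}\approx1.26$, can be guaranteed together with PO. Without PO we prove, for $k\ge15$, a lower bound that tends to $2^{1/5}\approx1.15$. These two families have $O(k)$ agents whose weights differ by a factor of less than two. All of our lower bounds use unequal weights.
\end{abstract}

\section{Introduction}

In the fair allocation of chores, a set $M$ of $m$ indivisible tasks must be divided among a set $N$ of $n$ agents, who may disagree about how costly each task is. Envy cannot always be avoided, so one asks that it disappear when the envious agent sets aside one of her chores. If some chore suffices, the allocation is envy-free up to one item (EF1). If every chore suffices, it is envy-free up to any item (EFX). The usual efficiency requirement is Pareto optimality (PO). When the agents are expected to carry different shares of the work, each agent has a weight and costs are compared per unit of weight. This gives the notions WEF1 and WEFX.

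Much of what is known about combining these properties concerns \emph{$\{1,k\}$-instances}, in which each chore costs each agent either $1$ or $k>1$. Such instances always have EF1 and PO allocations~\cite{EPS22,GMQ22}, and Wu, Zhang and Zhou~\cite{WZZ23} extended this to WEF1. For equal weights, Garg, Murhekar and Qin~\cite{GMQ24} obtained $3$-EFX with PO. Lin, Wu and Zhou~\cite{LWZ25} lowered the ratio to $2-1/k$ and reached exact EFX with PO for $k=2$. On the negative side, He and Tao~\cite{HT26} showed that EFX and PO can be incompatible for $n\ge4$ agents of equal weight when $k>\lceil n/2\rceil+1$.

The exact algorithm of~\cite{LWZ25} is built on the weighted algorithm of~\cite{WZZ23}, run with all weights equal. It is therefore natural to restore the weights, and to ask whether the value $k=2$ belongs to the problem or only to the method. In later work, Lin, Wu and Zhou~\cite{LWZ26} asked for the boundary between existence and non-existence of WEFX for chores. They proved that WEFX and PO allocations exist for costs in $\{0,1\}$, and they report a bivalued instance with no WEFX allocation. The bare fact that WEFX can fail for bivalued chores is thus theirs.\footnote{We know this example only from the main text of~\cite{LWZ26}, which defers it to an appendix and does not state its parameters. For a particular value of $k$, our exact counterexamples may overlap with it.} We address two questions that a single counterexample leaves open: for which $k$ does the guarantee fail, and by how much?

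\subsection{Our Results and Techniques}

Our first result determines the values of $k$ for which exact fairness and efficiency can be promised.

\medskip\noindent
{\bf Result 1} (Theorems~\ref{thm:three} and~\ref{thm:threshold}){\bf .}
{\em Every weighted $\{1,k\}$-instance has a WEFX and PO allocation if and only if $k\le2$. For $k\le2$ such an allocation can be computed in polynomial time. For every $k>2$ there is a counterexample with three agents, and for every $k>3$ there is a three-agent instance with no WEFX allocation, efficient or not.}
\medskip

So the exact result of~\cite{LWZ25} extends to arbitrary weights, and the extended result holds for no larger $k$. Three agents are the fewest possible in a counterexample (Theorem~\ref{thm:two}). The counterexamples depend on the weights, since three bivalued agents of equal weight always admit an EFX and PO allocation~\cite{GMQ23}.

In our construction, two agents agree that $t\in\{2,3\}$ chores are easy, where $t<k$. Neither agent can take these chores on top of her share of the hard ones, and neither can take them in place of a hard one. A third agent, who only counts chores, prevents the first two from reducing their loads together. The algorithm for $k\le2$ fixes the bundle sizes in advance and then computes a single matching. For $k>2$ it returns a $(k/2)$-WEFX and PO allocation.

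One might expect the obstruction to fade for large $k$, because the instance then resembles a binary one, for which WEFX and PO are compatible~\cite{LWZ26}. Our second result shows that it does not.

\medskip\noindent
{\bf Result 2} (Theorems~\ref{thm:po} and~\ref{thm:nopo}){\bf .}
{\em For every $k\ge4$, some weighted $\{1,k\}$-instance has no $\beta$-WEFX and PO allocation with
\[
\beta<\Big(\frac{2k}{k+2}\Big)^{1/3}.
\]
For every $k\ge15$, some weighted $\{1,k\}$-instance has no $\beta$-WEFX allocation with
\[
\beta<\Big(\frac{2k^2}{(k+1)(k+4)}\Big)^{1/5}.
\]
Both instances have $O(k)$ agents, and any two weights differ by a factor of less than $2$.}
\medskip

The two bounds tend to $2^{1/3}$ and $2^{1/5}$. Hence no weighted version of the $(2-1/k)$ guarantee can have a ratio that approaches $1$ for large $k$, even if efficiency is given up. To our knowledge, these are the first lower bounds for bivalued chores that stay bounded away from $1$ as $k$ grows. We do not claim that the constants are optimal.

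The proofs use $\Theta(k)$ easy chores, worth a constant fraction of one hard chore in total. These are shared by a team that has more members than easy chores. For the bound with PO we set two such teams against each other. That layout, and the exchange that keeps the easy chores inside their team, are adapted from He and Tao~\cite{HT26}. The constant gap comes from the weights within a team.

\subsection{Other Related Work}

\paragraph{Equal Weights.}
Additive chores always admit a $2$-EFX allocation~\cite{GM25}, while exact EFX can fail with three cost values~\cite{HT26}. Binary chores admit EFX and PO allocations~\cite{TWYZ23}. He and Tao~\cite{HT26} also observe that a variant of round-robin gives EFX, without an efficiency guarantee, when $k\le2$. Our algorithm uses the inequality $k-1\le1$ in the same way.

\paragraph{Unequal Weights.}
Springer, Hajiaghayi and Yami~\cite{SHY24} showed that WEFX can fail for two agents with general additive costs, on an instance with ratio about $1.272$. By Theorem~\ref{thm:two}, no two-agent bivalued instance behaves in this way. Aziz and Li~\cite{AL26} proved that weighted proportionality up to any item is incompatible with PO for general positive costs. For bivalued \emph{goods} there is no threshold like ours, as WEFX and PO allocations always exist~\cite{LZ26}.

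\section{Preliminary}

A \emph{weighted $\{1,k\}$-instance} gives each agent $i\in N$ a weight $w_i>0$ and an additive cost function $c_i$ with $c_i(e)\in\{1,k\}$ for all $e\in M$. Only ratios of weights matter, so we do not normalize them. In statements about running time, $k$ and the weights are rational.

A chore is \emph{easy} for $i$ if it costs her $1$, and \emph{hard} for $i$ otherwise. A \emph{common} chore is one that is hard for every agent. An allocation $\bX=(X_1,\dots,X_n)$ is a partition of $M$. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$, and we let
\[
\hc_i(X)=\max_{e\in X}c_i(X-e),\qquad \hc_i(\emptyset)=0.
\]

\begin{definition}[$\beta$-WEFX]
Let $\beta\ge1$. Agent $i$ is $\beta$-WEFX towards agent $j$ if
\[
\frac{\hc_i(X_i)}{w_i}\le\beta\cdot\frac{c_i(X_j)}{w_j}.
\]
An allocation is $\beta$-WEFX if this holds for all $i\ne j$. We omit $\beta$ when it equals $1$.
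\end{definition}

\begin{definition}[PO]
An allocation is Pareto optimal (PO) if no other allocation lowers the cost of some agent without raising the cost of any agent.
\end{definition}

We use two elementary bounds without further comment. First, a nonempty bundle $X$ satisfies $\hc_i(X)\le c_i(X)-1$ and $\hc_i(X)\le k(|X|-1)$. Second, if $X$ consists of $h$ chores that are hard for $i$ and $r\ge1$ further chores of any kind, then $\hc_i(X)\ge hk+r-1$.

The next two lemmas are standard. One refutes Pareto optimality, and the other certifies it by a market equilibrium.

\begin{lemma}\label{lem:swap}
Suppose that agent $i$ holds a chore that is hard for her, and that another agent $j$ holds a chore that is hard for $j$ and easy for $i$. Then the allocation is not PO.
\end{lemma}
\begin{proof}
Exchange the two chores. The cost of $i$ falls by $k-1$, and the cost of $j$ does not rise.
\end{proof}

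\begin{lemma}\label{lem:market}
Suppose there are payments $p(e)$ and numbers $\alpha_i>0$ such that $c_i(e)\ge\alpha_i\,p(e)$ for all $i$ and $e$, with equality whenever $e\in X_i$. Then $\bX$ is PO.
\end{lemma}
\begin{proof}
Every allocation $\mathbf Y$ satisfies $\sum_i c_i(Y_i)/\alpha_i\ge\sum_{e}p(e)$, and $\bX$ attains equality. A Pareto improvement on $\bX$ would make the left side smaller.
\end{proof}

\section{The Threshold for WEFX and PO Allocations}

We first construct the counterexamples for $k>2$. We then give the matching positive results for $k\le2$ and for two agents.

\subsection{Counterexamples with Three Agents}

Fix $t\in\{2,3\}$ and $k>t$. The instance has $t$ \emph{special} chores and $b+d+1$ common chores, where $b$ and $d$ are positive integers.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & weight & cost of a special chore & cost of a common chore\\
\midrule
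agent 1 & $1$ & $1$ & $k$\\
agent 2 & $w_2$ & $1$ & $k$\\
agent 3 & $w_3$ & $k$ & $k$\\
\bottomrule
\end{tabular}
\end{center}

Let $\lambda=b/w_2$. We require the following five inequalities:
\begin{gather}
k(b-1)+t<kw_2,\label{c1}\\
tw_2<k(b-1),\label{c2}\\
\lambda<1+1/k,\label{c3}\\
w_3<d,\label{c4}\\
d+1/k<\lambda w_3<d+1.\label{c5}
\end{gather}
Note that \eqref{c4} and \eqref{c5} imply $\lambda>1$.

\paragraph{High Level Idea.}
Agent 2 should hold $b$ common chores. If she trades one of them for special chores, then by \eqref{c1} her load becomes so low that agent 1 cannot hold a common chore together with anything else. By \eqref{c2}, agent 1 cannot make do with special chores alone. By \eqref{c3}, she can add only one chore to a common one. The special chores are thus pushed towards agent 3, and \eqref{c4} and \eqref{c5} leave her very little room.

\begin{lemma}\label{lem:parameters}
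For every $t\in\{2,3\}$ and $k>t$, there are parameters satisfying \eqref{c1}--\eqref{c5}.
\end{lemma}
\begin{proof}
Let $\delta=(k-t)/(2k)$, which lies in $(0,1/2)$. Choose integers $b\ge\max\{k,\,k/(k-t)\}$ and $d\ge b/(2\delta)$. Set $w_2=b-\delta$ and $w_3=(d+1/2)/\lambda$.

We have $kw_2=kb-(k-t)/2>kb-(k-t)$, which is \eqref{c1}. We have $tw_2<tb\le k(b-1)$, which is \eqref{c2}. Since $k\delta<k/2<w_2$, we get $\lambda-1=\delta/w_2<1/k$, which is \eqref{c3}. Next, $(\lambda-1)d>\delta d/b\ge1/2$, so $\lambda d>d+1/2$, which gives \eqref{c4}. Finally, \eqref{c5} holds because $1/k<1/2$.
\end{proof}

Write $c$ for the cost function shared by agents 1 and 2. Every value of $c$ has the form $kh+x$ with integers $h\ge0$ and $0\le x\le t<k$.

\begin{lemma}\label{lem:agent2}
In every WEFX allocation, agent 2 holds exactly $b$ common chores and nothing else.
\end{lemma}
\begin{proof}
Suppose first that agent 2 holds $b$ common chores and at least one further chore. Then $c(X_2)\ge kb+1$ and $\hc(X_2)/w_2\ge k\lambda$. Since she is WEFX towards both other agents, \eqref{c5} gives
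\[
c(X_1)\ge k\lambda>k\qquad\text{and}\qquad c(X_3)\ge k\lambda w_3>kd+1.
\]
By the form of the values of $c$, it follows that $c(X_1)\ge k+1$ and $c(X_3)\ge kd+2$. The three bundles then cost at least $k(b+d+1)+4$ in total. This exceeds $c(M)=k(b+d+1)+t$, a contradiction.

Suppose next that agent 2 holds at most $b-1$ common chores. By \eqref{c1} we have $c(X_2)/w_2<k$, and therefore $\hc(X_1)<k$. So either $|X_1|\le1$, or $X_1$ consists of at least two special chores and no common chore.
\begin{itemize}
\item In the first case, agent 3 holds at least $d+1$ common chores. By \eqref{c4},
\[
\hc_3(X_3)/w_3\ge kd/w_3>k\ge c_3(X_1),
\]
so she is not WEFX towards agent 1.
\item In the second case, agent 3 holds at least $d+2$ common chores, and $|X_2|\le(b-1)+(t-2)\le b$. By \eqref{c5},
\[
\hc_3(X_3)/w_3\ge k(d+1)/w_3>k\lambda\ge c_3(X_2)/w_2,
\]
so she is not WEFX towards agent 2.\qedhere
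\end{itemize}
\end{proof}

\begin{theorem}\label{thm:three}
For every $k>2$, there is a weighted $\{1,k\}$-instance with three agents in which no allocation is both WEFX and PO. For every $k>3$, there is one in which no allocation is WEFX.
\end{theorem}
\begin{proof}
Let $\bX$ be a WEFX allocation of the instance above. By Lemma~\ref{lem:agent2}, $X_2$ consists of $b$ common chores. We use three comparisons that involve agent 2.
\begin{itemize}
\item Agent 2 is WEFX towards agent 1, so $c(X_1)\ge k(b-1)/w_2>t$ by \eqref{c2}. Hence $X_1$ contains a common chore.
\item Agent 1 is WEFX towards agent 2, so $\hc(X_1)\le k\lambda<k+1$ by \eqref{c3}. As $X_1$ contains a common chore, this forces $|X_1|\le2$.
\item Agent 3 is WEFX towards agent 2, so $|X_3|-1\le\lambda w_3<d+1$ by \eqref{c5}. Hence $|X_3|\le d+1$.
\end{itemize}
Altogether at most $b+d+3$ chores are allocated. For $t=3$ there are $b+d+4$ chores, so $\bX$ cannot exist.

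For $t=2$, agent 1 holds at most one special chore and agent 2 holds none, so agent 3 holds one. That chore is hard for agent 3 and easy for agent 2, who holds a hard chore. By Lemma~\ref{lem:swap}, $\bX$ is not PO.
\end{proof}

\begin{example}
Take $k=6$, weights proportional to $(11,19,21)$, three special chores and five common chores. Conditions \eqref{c1}--\eqref{c5} hold with $b=d=2$, so this eight-chore instance has no WEFX allocation.

Take $k=3$, weights proportional to $(20,54,79)$, two special chores and eight common chores. The conditions hold with $b=3$ and $d=4$, so this ten-chore instance has no WEFX and PO allocation.
\end{example}

\subsection{The Matching Algorithm}

Algorithm~\ref{alg:matching} first decides how many chores each agent receives, using Adams' apportionment method~\cite{BY82}. It then distributes the easy chores by one matching. The score $\sigma_i(x)$ is the cost per unit of weight that agent $i$ has if exactly $x$ of her chores are easy, so the matching favors the agents who would otherwise be worst off.

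\begin{algorithm}[htbp]
\caption{$\max\{1,k/2\}$-WEFX and PO allocations}\label{alg:matching}
\KwIn{A weighted $\{1,k\}$-instance}
set $q_i\gets0$ for all $i\in N$\;
repeat $m$ times: increase $q_i$ by one for an agent $i$ minimizing $q_i/w_i$\;
give each agent $i$ slots $(i,1),\dots,(i,q_i)$, where slot $(i,x)$ has score $\sigma_i(x)=\big(kq_i-(k-1)x\big)/w_i$\;
join each slot of $i$ to every chore that is easy for $i$\;
compute a matching that maximizes the total score of the matched slots\;
give each matched chore to the owner of its slot\;
distribute the unmatched chores arbitrarily so that $|X_i|=q_i$ for all $i$\;
\KwOut{Allocation $\bX$}
\end{algorithm}

By considering the last time $q_i$ was increased, we see that
\begin{equation}\label{eq:quota}
\frac{q_i-1}{w_i}\le\frac{q_j}{w_j}\qquad\text{for all } i,j\in N.
\end{equation}
Let $x_i$ be the number of matched slots of agent $i$. Her slots have the same neighbors, and their scores are positive and strictly decreasing. So her matched slots are $(i,1),\dots,(i,x_i)$, and we may permute her matched chores among them freely.

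Call $i$ \emph{full} if $x_i=q_i$. Draw an arc $i\to j$ if some chore that is easy for $i$ is matched to a slot of $j$. Let $R$ consist of the agents who are not full and all agents reachable from them.

\begin{lemma}\label{lem:closed}
Every chore that is easy for an agent of $R$ is matched to a slot of an agent of $R$.
\end{lemma}
\begin{proof}
Let $e$ be easy for $i\in R$. If $e$ is matched, then the owner of its slot is in $R$ by definition. Suppose that $e$ is unmatched. Take a shortest path $i_0\to\dots\to i_r=i$ from an agent $i_0$ who is not full. For $1\le a\le r$, let $e_a$ be a chore that is easy for $i_{a-1}$ and matched to a slot of $i_a$, and let $e_{r+1}=e$. Put $e_1$ in a free slot of $i_0$, and for $1\le a\le r$ put $e_{a+1}$ in the slot vacated by $e_a$. Every matched slot stays matched and one more slot becomes matched. The total score increases, a contradiction.
\end{proof}

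In particular, unmatched chores are hard for every agent who is not full. Hence $c_i(X_i)=kq_i-(k-1)x_i$ for all $i$.

\begin{lemma}\label{lem:algPO}
The allocation $\bX$ is PO.
\end{lemma}
\begin{proof}
We exhibit an equilibrium with payments in $\{1,k\}$, of the kind used in~\cite{GMQ22,WZZ23,LWZ25}. Let $p(e)=1$ if $e$ is matched to a slot of an agent of $R$, and $p(e)=k$ otherwise. Let $\alpha_i=1$ for $i\in R$ and $\alpha_i=1/k$ for $i\notin R$.

If $i\in R$, then by Lemma~\ref{lem:closed} all chores of payment $k$ are hard for her. So $c_i(e)\ge p(e)$ for all $e$, with equality on $X_i$. If $i\notin R$, then she is full, so each of her chores has cost $1$ and payment $k$. Also $c_i(e)\ge1\ge p(e)/k$ for all $e$. Lemma~\ref{lem:market} now applies.
\end{proof}

\begin{lemma}\label{lem:algWEFX}
The allocation $\bX$ is $\max\{1,k/2\}$-WEFX.
\end{lemma}
\begin{proof}
Fix $i\ne j$. We may assume $q_i\ge2$, since otherwise $\hc_i(X_i)=0$.

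If $i$ is full, then $\hc_i(X_i)=q_i-1$ and $c_i(X_j)\ge q_j$. If all of $X_j$ is hard for $i$, then $\hc_i(X_i)\le k(q_i-1)$ and $c_i(X_j)=kq_j$. In both cases $i$ is WEFX towards $j$ by \eqref{eq:quota}.

In the remaining case, $i$ is not full and some $e\in X_j$ is easy for $i$. By Lemma~\ref{lem:closed} the chore $e$ is matched, and we may assume that it occupies slot $(j,x_j)$. Moving it to slot $(i,x_i+1)$ cannot increase the total score, so $\sigma_j(x_j)\ge\sigma_i(x_i+1)$. Moreover, the $q_j-x_j$ unmatched chores of $X_j$ are hard for $i$. Therefore
\[
\frac{c_i(X_j)}{w_j}\ge\sigma_j(x_j)\ge\sigma_i(x_i+1)=\frac{y}{w_i},\qquad\text{where } y=c_i(X_i)-(k-1).
\]
Since $x_i+1\le q_i$, we have $y\ge q_i\ge2$. Hence
\[
\hc_i(X_i)\le c_i(X_i)-1=y+(k-2)\le\max\{1,k/2\}\cdot y.\qedhere
\]
\end{proof}

The algorithm solves one maximum-weight matching problem with $m$ vertices on each side, so it runs in polynomial time. Together with Theorem~\ref{thm:three}, the two lemmas give the main result of this section.

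\begin{theorem}\label{thm:threshold}
For every weighted $\{1,k\}$-instance, a $\max\{1,k/2\}$-WEFX and PO allocation can be computed in polynomial time. WEFX and PO allocations exist for all weighted $\{1,k\}$-instances if and only if $k\le2$.
\end{theorem}

\subsection{Two Agents}

To see that the counterexamples need three agents, we scan the chores in order of cost ratio, as in the generalized adjusted winner procedure~\cite{ACIW22}.

\begin{theorem}\label{thm:two}
For every $k>1$, every weighted $\{1,k\}$-instance with two agents has a WEFX and PO allocation.
\end{theorem}
\begin{proof}
If $c_1=c_2$, then every allocation is PO. Hand out the chores in non-increasing order of cost, each to an agent minimizing $c_i(X_i)/w_i$. The last chore an agent receives is her cheapest, so the result is WEFX.

Otherwise, let $P_i$ be the set of chores that are easy only for agent $i$. Let $H$ be the set of chores hard for both agents, and $C$ the set of chores easy for both. By symmetry assume $P_2\ne\emptyset$. List the chores as $e_1,\dots,e_m$ in the order $P_1,H,C,P_2$. Let $r\ge1$ be the smallest index such that agent 2 is WEFX towards agent 1 when agent 1 receives $e_1,\dots,e_r$ and agent 2 receives the rest. It exists because $r=m$ qualifies. Write $e=e_r$, $A=\{e_1,\dots,e_{r-1}\}$, $B=\{e_{r+1},\dots,e_m\}$ and $\rho=c_1(e)/c_2(e)$.

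The ratio $c_1/c_2$ is non-decreasing along the list. So $(A+e,B)$ is PO by Lemma~\ref{lem:market}, with $\alpha_1=\rho$, $\alpha_2=1$ and $p=\min\{c_1/\rho,\,c_2\}$. It remains to check that agent 1 is WEFX towards agent 2. This is clear if $r=1$, so let $r\ge2$. We claim that
\begin{equation}\label{eq:two}
\hc_1(A+e)\le\rho\, c_2(A)\qquad\text{and}\qquad\rho\,\hc_2(B+e)\le c_1(B).
\end{equation}
\begin{itemize}
\item If $e\in P_1$, then $\hc_1(A+e)=|A|=c_2(A)/k$ and $\hc_2(B+e)\le k|B|\le k\,c_1(B)$.
\item If $e\in H$, then $A\subseteq P_1\cup H$. When $A\subseteq H$ we have $\hc_1(A+e)=c_2(A)$, and otherwise $\hc_1(A+e)=c_1(A)+k-1\le c_2(A)$. Since $B$ contains $P_2$ and avoids $P_1$, we also have $\hc_2(B+e)=c_2(B)+k-1\le c_1(B)$.
\item If $e\in C$, then $\hc_1(A+e)=c_1(A)\le c_2(A)$ and $\hc_2(B+e)=c_2(B)\le c_1(B)$.
\item If $e\in P_2$, then $\hc_1(A+e)\le k|A|\le k\,c_2(A)$ and $\hc_2(B+e)=|B|=c_1(B)/k$.
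\end{itemize}
This proves \eqref{eq:two}. The minimality of $r$ gives $c_2(A)/w_1<\hc_2(B+e)/w_2$. Combined with \eqref{eq:two}, this yields $\hc_1(A+e)/w_1<c_1(B)/w_2$.
\end{proof}

\section{Lower Bounds on the Approximation Ratio}

We now turn the obstruction into a constant gap. Both constructions use the same building block.

\subsection{Properties of Teams}

\begin{definition}[Team]
A \emph{team} consists of a \emph{leader} $\ell$ of weight $1$ and $g$ \emph{followers} of weight $w$. All members have the same cost function $c$. Exactly $s$ chores, called the team's \emph{special} chores, are easy for them. For $\gamma>1$, the team is \emph{$\gamma$-rigid} if
\begin{equation}\label{eq:rigid}
\gamma(k+s)\le kw\qquad\text{and}\qquad\gamma s\le k/w.
\end{equation}
\end{definition}

When we speak of the hard chores held by a member, we mean those that are hard for her team.

\begin{lemma}\label{lem:team}
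Let $1\le\beta<\gamma$. In every $\beta$-WEFX allocation, a $\gamma$-rigid team has the following properties.
\begin{enumerate}
\item[(1)] If some follower holds at most one hard chore and the leader holds a hard chore, then the leader holds nothing else.
\item[(2)] If some follower holds at least two hard chores, then the leader holds a hard chore.
\end{enumerate}
\end{lemma}
\begin{proof}
In (1), the follower's bundle costs at most $k+s\le kw/\gamma$. Hence $\hc(X_\ell)\le\beta k/\gamma<k$, which rules out a hard chore together with another chore. In (2), the follower $j$ has $\hc(X_j)\ge k$. Hence $c(X_\ell)\ge k/(\beta w)>s$, so $X_\ell$ cannot consist of special chores only.
\end{proof}

\paragraph{High Level Idea.}
Think of each follower as holding two hard chores. The special chores must go somewhere. If a follower takes them in place of a hard chore, then the leader is left with a single chore, and her bundle looks light from outside the team. If a member takes them in addition to her hard chores, then she is heavily loaded. Rigidity excludes the states in between. We choose the rest of the instance so that neither outcome is acceptable.

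\subsection{The Lower Bound with Pareto Optimality}

Fix $k\ge4$, and set
\[
\gamma=\Big(\frac{2k}{k+2}\Big)^{1/3},\qquad w=\frac2\gamma,\qquad s=\lceil(\gamma-1)k\rceil+1,\qquad g=s+1.
\]
The instance has two teams with these parameters. Their sets of special chores are disjoint, and there are also $4g+1$ common chores. Note that $1<\gamma<2$ and $1<w<2$.

\begin{lemma}\label{lem:rigid1}
Both teams are $\gamma$-rigid, and $k+s-1\ge\gamma k$.
\end{lemma}
\begin{proof}
By the choice of $s$, we have $\gamma k+1\le k+s<\gamma k+2$. Therefore $\gamma(k+s)\le\gamma^2(k+2)=2k/\gamma=kw$.

The second condition in \eqref{eq:rigid} says that $s\le k/2$. From $(1+x)^{1/3}\le1+x/3$ we get
\[
(\gamma-1)k\le\frac{k(k-2)}{3(k+2)}\le\frac{k-2}{3}.
\]
If $4\le k\le6$, the middle term is at most $1$, so $s=2$. If $6<k\le8$, the last term is at most $2$, so $s\le3$. If $k>8$, then $s<(k-2)/3+2\le k/2$. In each case $s\le k/2$.
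\end{proof}

For the next three lemmas, suppose that $\bX$ is PO and $\beta$-WEFX with $1\le\beta<\gamma$.

\begin{lemma}\label{lem:inside}
Every special chore is held by a member of its own team.
\end{lemma}
\begin{proof}
Suppose that a special chore of one team is held by a member of the other team. By Lemma~\ref{lem:swap}, no member of the first team holds a hard chore. That team has more than $s$ members, so one of them has an empty bundle. Since $m>n$, some agent holds at least two chores, and she is not $\beta$-WEFX towards this member.
\end{proof}

So the hard chores held by the two teams are exactly the $4g+1$ common chores. One team holds at most $2g$ of them, and the other holds at least $2g+1$.

\begin{lemma}\label{lem:light}
In the team with at most $2g$ common chores, some member holds at most one chore.
\end{lemma}
\begin{proof}
Suppose that every member holds at least two chores. Since $g>s$, some follower holds no special chore, so she holds at least two hard chores. By Lemma~\ref{lem:team}(2), the leader holds a hard chore. This leaves at most $2g-1$ hard chores for the followers, so one of them holds at most one. By Lemma~\ref{lem:team}(1), the leader holds a single chore, a contradiction.
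\end{proof}

\begin{lemma}\label{lem:heavy}
In the team with at least $2g+1$ common chores, some member $i$ has $\hc_i(X_i)/w_i\ge\gamma k$.
\end{lemma}
\begin{proof}
If a follower $i$ holds two hard chores and a further chore, then $\hc_i(X_i)/w\ge2k/w=\gamma k$. So assume that no follower does. Then each follower holds at most two hard chores, and the leader holds at least one.

If some follower held at most one hard chore, the leader would hold at least two, contrary to Lemma~\ref{lem:team}(1). Thus every follower holds two hard chores and nothing else. By Lemma~\ref{lem:inside}, the leader holds all $s$ special chores in addition to a hard chore. By Lemma~\ref{lem:rigid1}, $\hc(X_\ell)\ge k+s-1\ge\gamma k$.
\end{proof}

\begin{theorem}\label{thm:po}
For every $k\ge4$, there is a weighted $\{1,k\}$-instance in which no PO allocation is $\beta$-WEFX for any $\beta<(2k/(k+2))^{1/3}$. The instance has $O(k)$ agents and two distinct weights, whose ratio is less than $2$.
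\end{theorem}
\begin{proof}
Suppose that such an allocation $\bX$ exists. Let $j$ be the agent given by Lemma~\ref{lem:light}, and let $i$ be the agent given by Lemma~\ref{lem:heavy}. Since $|X_j|\le1$ and $w_j\ge1$,
\[
\frac{\hc_i(X_i)}{w_i}\ge\gamma k>\beta k\ge\beta\cdot\frac{c_i(X_j)}{w_j}.
\]
So $i$ is not $\beta$-WEFX towards $j$, a contradiction.
\end{proof}

\subsection{The Lower Bound without Pareto Optimality}

Without PO, Lemma~\ref{lem:inside} is no longer available. We replace the second team by a single agent who can hold only two chores, so that almost all special chores stay inside the team for a different reason. Fix $k\ge15$, and set
\[
\gamma=\Big(\frac{2k^2}{(k+1)(k+4)}\Big)^{1/5},\quad
w=\frac{2k}{\gamma^2(k+1)},\quad
s=\lceil\gamma^2(k+1)-k\rceil+2,\quad g=3s+3.
\]
The instance has one team with these parameters and an \emph{outsider} $o$ of weight $1/\gamma$, for whom every chore is hard. Besides the $s$ special chores, there are $2g+2$ common chores. Note that $1<\gamma<2^{1/5}<1.15$, that $1<w<2/\gamma$, and that $s\ge3$.

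\begin{lemma}\label{lem:rigid2}
The team is $\gamma$-rigid, and $k+s-2\ge\gamma^2(k+1)$.
\end{lemma}
\begin{proof}
By the choice of $s$, we have $\gamma^2(k+1)+2\le k+s<\gamma^2(k+1)+3$. Therefore $\gamma(k+s)\le\gamma^3(k+4)=kw$.

The second condition in \eqref{eq:rigid} says that $s\le\gamma(k+1)/2$. From $1<\gamma<1.15$ we get $\gamma^2-1<\gamma/2-1/4$. Since $k\ge15$,
\[
s<(\gamma^2-1)(k+1)+4<\frac{\gamma(k+1)}{2}-\frac{k+1}{4}+4\le\frac{\gamma(k+1)}{2}.\qedhere
\]
\end{proof}

For the next two lemmas, suppose that $\bX$ is $\beta$-WEFX with $1\le\beta<\gamma$. As before, $c$ denotes the cost function of the team.

\begin{lemma}\label{lem:outsider}
The outsider holds at most two chores.
\end{lemma}
\begin{proof}
At least $g-s$ followers hold no special chore. Since $3(g-s)>2g+2$, one of them holds at most two chores. The outsider is $\beta$-WEFX towards her, so
\[
\gamma k\,(|X_o|-1)\le\beta\cdot\frac{2k}{w}<\gamma^3(k+1).
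\]
Hence $|X_o|-1<\gamma^2(k+1)/k<2$.
\end{proof}

\begin{lemma}\label{lem:followers}
No follower holds two common chores together with a further chore.
\end{lemma}
\begin{proof}
Suppose that follower $i$ does, so that $\hc(X_i)\ge2k$. We count the common chores that the other agents must hold.
\begin{itemize}
\item Every other follower $j$ has $c(X_j)\ge2k/\beta>kw/\gamma\ge k+s$, so she holds at least two.
\item The leader holds at least one, by Lemma~\ref{lem:team}(2).
\item For the outsider, $\beta\gamma\, c(X_o)\ge2k/w=\gamma^2(k+1)$, so $c(X_o)>k+1$. By Lemma~\ref{lem:outsider}, she holds two.
\end{itemize}
Including those of $i$, this requires $2g+3$ common chores, but there are only $2g+2$.
\end{proof}

\begin{theorem}\label{thm:nopo}
For every $k\ge15$, there is a weighted $\{1,k\}$-instance that has no $\beta$-WEFX allocation for any $\beta<\big(2k^2/((k+1)(k+4))\big)^{1/5}$. The instance has $O(k)$ agents, and any two weights differ by a factor of less than $2$.
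\end{theorem}
\begin{proof}
Suppose that such an allocation $\bX$ exists. By Lemma~\ref{lem:followers}, each follower holds at most two common chores, and a follower who holds two holds nothing else. There are two cases.

\emph{Case 1: every follower holds two common chores.} The leader and the outsider then share the remaining two common chores and all the special chores. By Lemma~\ref{lem:team}(2), the leader holds a common chore. With Lemma~\ref{lem:outsider}, this gives $c(X_o)\le k+1$, and hence $c(X_\ell)\ge k+s-1$. Since $s\ge3$, the leader also holds a special chore. By Lemma~\ref{lem:rigid2},
\[
\hc(X_\ell)\ge k+s-2\ge\gamma^2(k+1)>\beta\gamma\,c(X_o)=\beta\cdot\frac{c(X_o)}{w_o}.
\]
So the leader is not $\beta$-WEFX towards the outsider.

\emph{Case 2: some follower holds at most one common chore.} The leader and the outsider then hold at least three common chores between them. By Lemma~\ref{lem:outsider}, the leader holds at least one, and by Lemma~\ref{lem:team}(1) it is her only chore. The outsider therefore holds two chores, and
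\[
\frac{\hc_o(X_o)}{w_o}=\gamma k>\beta k=\beta\cdot c_o(X_\ell).
\]
So the outsider is not $\beta$-WEFX towards the leader.

Both cases contradict the choice of $\bX$. Finally, the largest ratio between two weights is $\gamma w<2$.
\end{proof}

\section{Conclusion and Open Problems}

For weighted $\{1,k\}$-instances, WEFX and PO can be guaranteed together exactly when $k\le2$. For large $k$, a constant loss in fairness is unavoidable, with or without Pareto optimality.

Three questions remain. First, without PO our results guarantee WEFX for $k\le2$ and refute it for $k>3$, but they do not cover $2<k\le3$. Second, with PO our lower bound tends to $2^{1/3}$, while our upper bound is only $k/2$. We do not know whether the ratio $2-1/k$ of~\cite{LWZ25}, or any constant, can be achieved with PO for arbitrary weights and all $k$. Third, our constructions depend on unequal weights, so they do not settle whether every bivalued instance with equal weights has an EFX allocation.

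\begin{thebibliography}{99}

\bibitem{ACIW22}
H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh.
Fair allocation of indivisible goods and chores.
\emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{AL26}
H.~Aziz and B.~Li.
On the incompatibility of weighted PROPX and Pareto optimality for indivisible chores.
arXiv:2608.16130, 2026.

\bibitem{BY82}
M.~L. Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

\bibitem{EPS22}
S.~Ebadian, D.~Peters, and N.~Shah.
How to fairly allocate easy and difficult chores.
In \emph{AAMAS}, 2022.

\bibitem{GM25}
J.~Garg and A.~Murhekar.
Existence of 2-EFX allocations of chores.
arXiv:2507.19461, 2025.

\bibitem{GMQ22}
J.~Garg, A.~Murhekar, and J.~Qin.
Fair and efficient allocations of chores under bivalued preferences.
In \emph{AAAI}, 2022.

\bibitem{GMQ23}
J.~Garg, A.~Murhekar, and J.~Qin.
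New algorithms for the fair and efficient allocation of indivisible chores.
In \emph{IJCAI}, 2023.

\bibitem{GMQ24}
J.~Garg, A.~Murhekar, and J.~Qin.
Constant-factor EFX exists for chores.
arXiv:2407.03318, 2024.

\bibitem{HT26}
W.~He and B.~Tao.
EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence.
arXiv:2606.08872, 2026.

\bibitem{LWZ25}
Z.~Lin, X.~Wu, and S.~Zhou.
Approximately EFX and PO allocations for bivalued chores.
arXiv:2501.04550, 2025.

\bibitem{LWZ26}
Z.~Lin, X.~Wu, and S.~Zhou.
Revisiting EFX and fPO allocations for binary chores.
arXiv:2609.13970, 2026.

\bibitem{LZ26}
Liu and Zhang.
Revisiting fair and efficient allocations for bivalued goods.
Preprint, 2026. Result as reported in~\cite{LWZ26}.

\bibitem{SHY24}
M.~Springer, M.~Hajiaghayi, and H.~Yami.
Almost envy-free allocations of indivisible goods or chores with entitlements.
In \emph{AAAI}, 2024. arXiv:2305.16081.

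\bibitem{TWYZ23}
B.~Tao, X.~Wu, Z.~Yu, and S.~Zhou.
On the existence of EFX (and Pareto-optimal) allocations for binary chores.
arXiv:2308.12177, 2023.

\bibitem{WZZ23}
X.~Wu, C.~Zhang, and S.~Zhou.
Weighted EF1 allocations for indivisible chores.
In \emph{EC}, 2023.

\end{thebibliography}
\end{document}
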